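\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mgap}{\vspace{.1in}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}

\title{On the price of unknown scaling in the scaled proximal decomposition (SPDG) algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SPDG algorithm of Mahey, Oualibouch and Tao solves Spingarn's problem for $m$ strongly monotone and Lipschitz continuous operators coupled by a subspace. If their condition numbers are at most $\kappa$, it needs $O(\kappa)$ iterations per digit of accuracy, and $O(\sqrt\kappa)$ for gradients, provided that each operator has a scaling factor tuned to its own constants. Many rules have been proposed for learning these factors during the run.

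We show that, in the worst case over the subspace, the dimension and $m$, no rule that learns from resolvent evaluations attains these counts. When $\kappa$ is known but the individual constants are not, we determine the exact optimal linear rate per round of parallel evaluations, for randomized as well as deterministic methods. For large $\kappa$, the two counts become $\Theta(\kappa^{3/2})$ and $\Theta(\kappa)$, and the optimal rate is attained by measuring one slope per operator and never rescaling. We then show that the loss affects only the number of rounds. We give a variant of the SPDG algorithm that evaluates resolvents on demand and knows only the condition number $\kappa_i$ of each operator. Apart from an overhead of $O(\log(2m\kappa))$ digits, it evaluates the $i$-th resolvent $O(\kappa_i)$ times per digit, or $O(\sqrt{\kappa_i})$ times for gradients, and its number of rounds has the optimal order. Operations involving only the subspace are not counted.
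\end{abstract}

\section*{Introduction}

Decomposition methods based on the partial inverse go back to Spingarn~\cite{spi}. They look for $x,u$ in a Hilbert space $\HH=\HH_1\times\dots\times\HH_m$ satisfying
\begin{align}
\label{eq:pi}
 x\in V,\qquad u\in V^\perp,\qquad u_i=T_i(x_i)\quad (i=1,\dots,m).
\end{align}
The monotone operators $T_i$, which we call blocks, describe separate subsystems, and the closed subspace $V$ couples them. An iteration evaluates the $m$ resolvents in parallel and then projects onto $V$ and $V^\perp$.

Mahey, Oualibouch and Tao~\cite{mot} added a scaling factor to this scheme, obtaining the SPDG algorithm, and observed how strongly its speed depends on that factor. For an $\eta$-strongly monotone and $L$-Lipschitz continuous operator, Marques Alves and Costa Lima~\cite{al} proved that the partial inverse is strongly monotone, with a modulus independent of $V$. They deduced that the scaling $1/L$ reduces the squared error by the factor $1-\eta/(\eta+L)$ per iteration. With one factor $1/L_i$ for each block, the complexity is therefore governed by $\kappa=\max_i L_i/\eta_i$, however different the magnitudes of the blocks may be. For gradients, $\kappa$ improves to $\sqrt\kappa$. Such rates for Douglas--Rachford and Peaceman--Rachford splitting originate in~\cite{lm}, and tight ones are given in~\cite{gis,gb}.

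The tuned factors depend on constants that are seldom available. This has motivated many adaptive rules, with one factor~\cite{hyw,lt} or with several~\cite{gdm,xu}; see also the recent online scaling method of~\cite{zgu}, whose global guarantees depend on the trajectory. The question behind these rules is whether a method can learn the factors and be as fast as if they had been given.

In this paper, we answer this question for strongly monotone and Lipschitz continuous blocks accessed through their resolvents, when the ratios $\kappa_i=L_i/\eta_i$ are known and $\eta_i,L_i$ are not. The answer depends on what is counted. The table gives the worst-case orders per digit of accuracy, for high accuracy and large condition numbers.
\begin{center}
\begin{tabular}{l|c|c}
 & monotone blocks & gradient blocks\\ \hline
rounds, $\eta_i$ and $L_i$ known & $\kappa$ & $\kappa^{1/2}$\\
rounds, only $\kappa_i$ known & $\kappa^{3/2}$ & $\kappa$\\
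evaluations of block $i$, only $\kappa_i$ known & $\kappa_i$ & $\kappa_i^{1/2}$
\end{tabular}
\end{center}
The second line is Theorem~\ref{th:rounds}, which gives the exact optimal convergence factor. Its lower bound allows randomization, unlimited memory and many evaluations per block in each round. The hard instances are nonlinear and have many blocks of high dimension. On them, every adaptive version of the SPDG algorithm loses a factor of order $\sqrt\kappa$ in the number of iterations. For gradients, the square root gained by scaling is lost entirely.

The third line is Theorem~\ref{th:main}. A deterministic method in which each block decides when it is evaluated recovers the tuned count for every block simultaneously, whatever the coupling. The same method attains the second line. If the $\kappa_i$ are unknown too, a restarted version meets a residual criterion with the third line's count, with $\kappa$ in place of $\kappa_i$ (Corollary~\ref{co:free}).

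Several ideas are borrowed. Hiding successive random directions is the usual way to bound the depth of parallel or proximal methods~\cite{nem,ws}, and lower bounds of order $\sqrt\kappa$ in related models appear in~\cite{as,ws}. What is new in our construction is that each hidden direction is encoded in the unknown scalings of the preceding blocks. A price of adaptivity of a statistical nature was found in~\cite{ch}. Deterministic methods that treat blocks at different frequencies include block-iterative projective splitting~\cite{ce}, sliding~\cite{lan,kb} and multi-timescale primal--dual methods~\cite{zj}; these works do not address the learning of block scalings. Finally, our analysis uses the wave variables of circuit theory~\cite{fet}, and keeps an account of dissipated energy in the spirit of passivity-based control~\cite{hr}.

\mgap
\noindent
Section~\ref{sec:pre} fixes the oracle model and recalls the analysis for constant scaling. Section~\ref{sec:low} determines the optimal rate per round. Section~\ref{sec:lazy} presents and analyzes the method with evaluations on demand, and Section~\ref{sec:cr} closes the paper.

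\section{Notation and basic results}
\label{sec:pre}

The $\HH_i$ are nonzero real Hilbert spaces. We write $t_+=\max\{t,0\}$. The constant $C$ and those implied by $O(\cdot)$ are absolute. We assume the following.
\begin{itemize}
\item[A1)] $V$ is a closed subspace of $\HH=\HH_1\times\dots\times\HH_m$.
\item[A2)] Each $T_i:\HH_i\to\HH_i$ satisfies $\inner{x-x'}{T_i(x)-T_i(x')}\ge\eta_i\norm{x-x'}^2$ for all $x,x'$, with $\eta_i>0$.
\item[A3)] Each $T_i$ satisfies $\norm{T_i(x)-T_i(x')}\le L_i\norm{x-x'}$ for all $x,x'$.
\end{itemize}
This is the \emph{monotone case}. In the \emph{gradient case}, each $T_i$ is also the gradient of a convex function. Problem \eqref{eq:pi} has a unique solution $(x^*,u^*)$, because it is a strongly monotone and Lipschitz continuous equation on $V$. Set
\[
 \kappa_i=L_i/\eta_i,\qquad \kappa=\max_i\kappa_i .
\]
The constants $\eta_i,L_i$ are part of the instance and need not be the best ones. Thus any upper bound on the condition number of $T_i$ can serve as $\kappa_i$.

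An \emph{evaluation} of block $i$ at $(\gamma,z)\in[0,\infty)\times\HH_i$ returns the unique pair $(\tilde x,u)$ with
\[
 u=T_i(\tilde x),\qquad \tilde x+\gamma u=z .
\]
This is a resolvent evaluation if $\gamma>0$ and a forward evaluation if $\gamma=0$. A \emph{round} is a finite batch of evaluations, chosen before any of its answers is seen. A \emph{method} knows $V$, the $\kappa_i$, which of the two cases holds, and a starting pair $(x^0,y^0)\in V\times V^\perp$. It may use randomness and perform arbitrary computations, but it learns about the $T_i$ only through evaluations.

To \emph{probe} block $i$ is to evaluate it at two distinct points with the same $\gamma$. The answers $(\tilde x,u)$ and $(\tilde x',u')$ give a slope
\[
 \ell_i=\norm{u-u'}/\norm{\tilde x-\tilde x'}\in[\eta_i,L_i].
\]
We define the tuned scaling $\gamma_i^*$, the probed scaling $\gamma_i^0$, and two functions of $t\ge1$ by
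\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{l|c|c|c|c}
 & \gamma_i^* & \sigma(t) & \gamma_i^0 & \bar\sigma(t)\\ \hline
\mbox{monotone case} & \dfrac1{L_i} & \dfrac1t & \dfrac1{\ell_i\sqrt{\kappa_i}} & \dfrac{2}{\sqrt t\,(t+1)}\\
\mbox{gradient case} & \dfrac1{\sqrt{\eta_iL_i}} & \dfrac{2\sqrt t}{t+1} & \dfrac1{\ell_i} & \dfrac{2t}{t^2+1}
\end{array}
\]
Both functions are decreasing, with values in $(0,1]$. We write $\sigma_i=\sigma(\kappa_i)$ and note that
\begin{align}
\label{eq:sig}
 1/\kappa_i\le\sigma_i\le 2/\sqrt{\kappa_i}.
\end{align}
For $\gamma=(\gamma_1,\dots,\gamma_m)$ with positive entries, let
\[
 \norm{(x,y)}_\gamma^2=\sum_{i=1}^m\left(\gamma_i^{-1}\norm{x_i}^2+\gamma_i\norm{y_i}^2\right).
\]
We measure the error by
\[
 d(x,y)=\norm{(x-x^*,y-u^*)}_{\gamma^*},\qquad d_0=d(x^0,y^0).
\]
For $m=1$, this is a multiple of the distance used in~\cite{al}. Expanding the squares gives
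\begin{align}
\label{eq:iso}
 \sum_i\gamma_i^{-1}\norm{x_i\pm\gamma_iy_i}^2=\norm{(x,y)}_\gamma^2\qquad\forall (x,y)\in V\times V^\perp .
\end{align}

For $\gamma>0$ and $s\in[0,1]$, we call $T_i$ \emph{$(\gamma,s)$-monotone} if
\begin{align}
\label{eq:gs}
 2\inner{x-x'}{T_i(x)-T_i(x')}\ge s\left(\gamma^{-1}\norm{x-x'}^2+\gamma\norm{T_i(x)-T_i(x')}^2\right)\qquad\forall x,x'.
\end{align}
For $\gamma=1$, both sides are invariant under partial inversion. This is the mechanism behind \cite[Proposition 2.2]{al}.

\begin{proposition}
\label{pr:basic}
In both cases, $T_i$ is $(\gamma_i^*,\sigma_i)$-monotone and $(\gamma_i^0,\bar\sigma(\kappa_i))$-monotone, and
\begin{align}
\label{eq:bracket}
 \kappa_i^{-1/2}\gamma_i^0\le\gamma_i^*\le\kappa_i^{1/2}\gamma_i^0 .
\end{align}
\end{proposition}
\begin{proof}
Inequality \eqref{eq:bracket} follows from $\eta_i\le\ell_i\le L_i$. By A2) and A3), inequality \eqref{eq:gs} holds for every $\gamma>0$ with
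\[
 s=\frac{2}{\kappa_i\left(\gamma L_i+(\gamma L_i)^{-1}\right)} .
\]
Together with \eqref{eq:bracket}, this settles the monotone case. In the gradient case, the first claim is the classical inequality \cite[Theorem 2.1.12]{nes}
\[
 (\eta_i+L_i)\inner{x-x'}{T_i(x)-T_i(x')}\ge\eta_iL_i\norm{x-x'}^2+\norm{T_i(x)-T_i(x')}^2 .
\]
The second claim is the same inequality for the constants $\ell_i/\kappa_i\le\eta_i$ and $\kappa_i\ell_i\ge L_i$.
\end{proof}

\subsection{On the SPDG algorithm with constant block scaling}

The subspaces $V$ and $\{(\gamma_iy_i)_i\,|\,y\in V^\perp\}$ are orthogonal complements for the inner product $\sum_i\gamma_i^{-1}\inner{x_i}{x_i'}$. Hence step 2 below has a unique solution, given by one weighted projection.

\mgap
\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}
\label{alg:spdg}
{\bf Relaxed SPDG algorithm with one scaling factor per block}
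\end{algorithm}
\begin{itemize}
\item[(0)] Take $\gamma_1,\dots,\gamma_m>0$ and $\omega\in(0,1]$. Set $(x,y)=(x^0,y^0)$ and $\omega_i=\omega$ for all $i$.
\item[(1)] Evaluate each block $i$ at $(\gamma_i,x_i+\gamma_iy_i)$, obtaining $(\tilde x_i,u_i)$.
\item[(2)] Find $(\Delta x,\Delta y)\in V\times V^\perp$ such that
\begin{align}
\label{eq:proj}
 \Delta x_i-\gamma_i\Delta y_i=\omega_i\left[(\tilde x_i-x_i)-\gamma_i(u_i-y_i)\right]\qquad(i=1,\dots,m).
\end{align}
Add $(\Delta x,\Delta y)$ to $(x,y)$ and return to step 1.
\end{itemize}
\end{minipage}}
\mgap

For $\omega=1/2$ and equal factors, this is the SPDG algorithm of~\cite{mot}. For $\omega=1$, it is the Peaceman--Rachford version. We write $(x^k,y^k)$ for the pair after $k$ iterations, and
\[
 q(s)=\sqrt{\frac{1-s}{1+s}} .
\]
The next result is well known~\cite{lm,gis,gb}; we include the proof because we reuse it.

\begin{proposition}
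\label{pr:pr}
If each $T_i$ is $(\gamma_i,s)$-monotone, then each iteration of \emph{Algorithm~\ref{alg:spdg}} with $\omega=1$ multiplies $\norm{(x-x^*,y-u^*)}_\gamma$ by at most $q(s)$.
\end{proposition}
\begin{proof}
Rearranging \eqref{eq:gs} and using $\tilde x_i+\gamma_iu_i=x_i+\gamma_iy_i$, we get
\begin{align}
\label{eq:cay}
 \norm{(\tilde x_i-x_i^*)-\gamma_i(u_i-u_i^*)}\le q(s)\norm{(x_i-x_i^*)+\gamma_i(y_i-u_i^*)} .
\end{align}
For $\omega=1$, the new pair $(x',y')$ satisfies $x_i'-\gamma_iy_i'=\tilde x_i-\gamma_iu_i$. Square \eqref{eq:cay}, divide by $\gamma_i$, sum over $i$ and apply \eqref{eq:iso} to both sides.
\end{proof}

Thus a method that knows the tuned scaling converges with the factor $q(\sigma(\kappa))$.

\section{On the optimal convergence rate with unknown scaling}
\label{sec:low}

By Propositions~\ref{pr:basic} and~\ref{pr:pr}, probing once and keeping the scaling $\gamma^0$ gives the slower factor $q(\bar\sigma(\kappa))$. In this section, we prove that no method has a better factor.

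We regard $\CC^n$ as a real Hilbert space. The building block is an operator that acts as a prescribed scalar on one complex line, and as another scalar on all vectors nearly orthogonal to that line. The passage between the two is slow on a logarithmic scale, as in the classical spiral maps of small strain (cf.~\cite{john}).

\begin{proposition}
\label{pr:hide}
Let $0<\eta<L$, $\chi=L/\eta$, $\ell\in[\eta,L]$ and $0<\epsilon<1/6$. Let $\zeta\in\CC$ satisfy $\re\zeta\ge\eta$ and $|\zeta|\le L$, and put
\begin{align}
\label{eq:beta}
 \beta=(2\chi)^{-1-8/\epsilon}.
\end{align}
Let $\Pi$ be the orthogonal projection onto a complex line in $\CC^n$. Then there is a $(1-6\epsilon)\eta$-strongly monotone and $(1+6\epsilon)L$-Lipschitz continuous map $F:\CC^n\to\CC^n$ such that
\begin{align}
\label{eq:hide}
 F(x)=\zeta x\quad\mbox{if }\Pi x=x,\qquad\qquad F(x)=\ell x\quad\mbox{if }\norm{\Pi x}\le\beta\norm{x}.
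\end{align}
If $\zeta$ is real, then $F$ can be taken to be the gradient of a convex function.
\end{proposition}
\begin{proof}
Let $\phi(t)=t-\sin(2\pi t)/(2\pi)$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $\phi$ is $C^2$, $0\le\phi'\le2$ and $|\phi''|\le2\pi$. Put $B=4\epsilon^{-1}\log(2\chi)$ and $\tau_0=-\log\chi-2B$, so that $e^{\tau_0}=2\beta$. Set $\phi_1(\tau)=\phi((\tau-\tau_0)/B)$ and $\phi_2(\tau)=\phi_1(\tau-B)$. Write $\zeta=|\zeta|(\sech\psi+\ii\tanh\psi)$ with $\psi$ real. Since $\cosh\psi\le\chi$, we have $|\psi|\le\log(2\chi)$. Define
\[
 \mu(\tau)=\ell\,(|\zeta|/\ell)^{\phi_1(\tau)}\left[\sech(\psi\phi_2(\tau))+\ii\tanh(\psi\phi_2(\tau))\right].
\]
This function equals $\ell$ for $\tau\le\tau_0$. It moves along the real axis to $|\zeta|$, then along a circle to $\zeta$, and it equals $\zeta$ for $\tau\ge-\log\chi$. The derivative of $\sech t+\ii\tanh t$ has modulus $\sech t$. Hence
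\[
 \re\mu\ge\eta,\qquad|\mu|\le L,\qquad|\mu'|\le\frac{2\log(2\chi)}{B}\re\mu\le\epsilon\re\mu .
\]
If $\zeta$ is real, then so is $\mu$, and $|\mu''|/\mu\le(4\log^2\chi+2\pi\log\chi)/B^2\le\epsilon$.

Write $x_\parallel=\Pi x$, $x_\perp=x-\Pi x$ and $\tau(x)=\log(\norm{x_\parallel}/\norm{x_\perp})\in[-\infty,\infty]$ for $x\ne0$. The function $\mu(\tau(x))$ is $C^2$ away from the origin, being locally constant wherever $\tau\notin[\tau_0,-\log\chi]$. At the remaining points, for a direction $h$ and $H=\norm{h_\parallel}+\norm{h_\perp}/\chi$, we have
\begin{align}
\label{eq:dtau}
 |D\tau(x)h|\le H/\norm{x_\parallel},\qquad|D^2\tau(x)(h,h)|\le H^2/\norm{x_\parallel}^2 .
\end{align}

For general $\zeta$, let $F(x)=\ell x_\perp+\mu(\tau(x))x_\parallel$ and $F(0)=0$. By \eqref{eq:dtau}, we have $DF(x)h=\ell h_\perp+\mu h_\parallel+e$, where $e$ lies in the range of $\Pi$ and
\[
 \norm e\le|\mu'|H\le\epsilon(\re\mu)\norm{h_\parallel}+\epsilon\eta\norm{h_\perp}.
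\]
Therefore $\inner{DF(x)h}{h}\ge(1-2\epsilon)\eta\norm h^2$ and $\norm{DF(x)h}\le(1+2\epsilon)L\norm h$.

For real $\zeta$, take instead $F=\nabla f$, where $f(x)=\frac12\ell\norm{x_\perp}^2+\frac12\mu(\tau(x))\norm{x_\parallel}^2$ and $f(0)=0$. Then $D^2f(x)(h,h)$ differs from $\ell\norm{h_\perp}^2+\mu\norm{h_\parallel}^2$ by
\[
 2\mu'\,(D\tau\,h)\inner{x_\parallel}{h_\parallel}+\tfrac12\norm{x_\parallel}^2\left[\mu''\,(D\tau\,h)^2+\mu'\,D^2\tau(h,h)\right].
\]
By \eqref{eq:dtau} and $\mu/\chi^2\le\ell$, this has modulus at most $3\epsilon\mu H^2\le6\epsilon(\ell\norm{h_\perp}^2+\mu\norm{h_\parallel}^2)$. So the spectrum of the Hessian lies in $[(1-6\epsilon)\eta,(1+6\epsilon)L]$.

In both cases, $F$ is positively homogeneous, continuous, and $C^1$ away from the origin. Integrating along segments gives the two constants. Finally, a nonzero $x$ with $\norm{\Pi x}\le\beta\norm x$ has $\tau(x)<\tau_0$, and a nonzero $x$ with $\Pi x=x$ has $\tau(x)=\infty$. This gives \eqref{eq:hide}.
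\end{proof}

We now arrange such blocks in layers. On its line, a block with scalar $\zeta$ maps $x+u$ to $x-u=c(x+u)$, where $c=(1-\zeta)/(1+\zeta)$. Replacing $\zeta$ by $1/\zeta$ changes only the sign of $c$, although the two blocks may require very different scalings. The pattern of these signs in one layer will span the hidden line of the next.

\begin{proposition}
\label{pr:net}
Consider either case. Let $\chi>1$ and $\kappa/2\le\chi<\kappa$, and let $R,Q\ge1$ be integers. There are a finite-dimensional space $\HH$, a subspace $V$ and a finite family of instances with all $\kappa_i=\kappa$, with the following property. For every method that starts at $(0,0)$ and uses $R$ rounds, each with at most $Q$ evaluations per block, there is an instance in the family on which its output $(\hat x,\hat y)\in\HH\times\HH$ satisfies
\begin{align}
\label{eq:net}
 d(\hat x,\hat y)\ge\tfrac13\,q(\bar\sigma(\chi))^{R+1}d_0>0
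\end{align}
with probability at least $1/2$. If $\chi=\kappa/2$, then $\dim\HH$ is bounded by a polynomial in $\kappa$, $R$ and $\log Q$.

The same holds with $\sigma$ in place of $\bar\sigma$ for a family in which all blocks share the same known constants $\eta_i,L_i$.
\end{proposition}
\begin{proof}
\emph{The blocks.} Let $\cos\vartheta=1/\chi$, and choose $\ell$ and $\zeta$ from the following table. The first two rows serve for \eqref{eq:net}, and the last two for the final statement.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|c|c|c|c}
 &\ell&\zeta&(\eta,L)\mbox{ for }\zeta&(\eta,L)\mbox{ for }1/\zeta\\ \hline
\mbox{monotone}&\chi^{-1/2}&\chi^{1/2}e^{\ii\vartheta}&(\chi^{-1/2},\chi^{1/2})&(\chi^{-3/2},\chi^{-1/2})\\
\mbox{gradient}&1&\chi&(1,\chi)&(\chi^{-1},1)\\ \hline
\mbox{monotone}&1&e^{\ii\vartheta}&(\chi^{-1},1)&(\chi^{-1},1)\\
\mbox{gradient}&1&\chi^{1/2}&(\chi^{-1/2},\chi^{1/2})&(\chi^{-1/2},\chi^{1/2})
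\end{array}
\]
Put $\epsilon=(\kappa-\chi)/(6(\kappa+\chi))\le1/18$, and define $\beta$ by \eqref{eq:beta}. In each row, Proposition~\ref{pr:hide} applies to both $\zeta$ and $1/\zeta$. It yields blocks with constants $(1-6\epsilon)\eta$ and $(1+6\epsilon)L$, whose ratio is $\kappa$. Let $c=(1-\zeta)/(1+\zeta)$. Then $|c|=q(2\re\zeta/(1+|\zeta|^2))\in(0,1)$. This equals $q(\bar\sigma(\chi))$ in the first two rows and $q(\sigma(\chi))$ in the last two. Put $K=R+1+\lceil(1-|c|^2)^{-1}\rceil$, and choose $n$ with
\begin{align}
\label{eq:n}
 8nK(RQ+2)\,e^{-n\beta^2/2}\le1/2 .
\end{align}

\emph{The subspace.} Let $W=\CC^{n\times n}$, with the Frobenius norm, and let $\HH=W\times(W\times W)^K\times W$. We write its elements as
\[
 x=\left(x_0,\,(x_1^+,x_1^-),\dots,(x_K^+,x_K^-),\,x_{K+1}\right).
\]
The matrices $x_0$ and $x_{K+1}$ are single blocks. For $1\le k\le K$, row $j$ of $x_k^\pm$ is a block, labelled $(k,j,\pm)$; these $2n$ blocks form layer $k$. Put $\Out_0x=x_0$, $\In_{K+1}x=x_{K+1}$ and
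\[
 \In_kx=\frac{x_k^++x_k^-}{\sqrt2},\qquad\Out_kx=\frac{x_k^+-x_k^-}{\sqrt2}\qquad(1\le k\le K).
\]
This is an orthogonal change of coordinates. We can therefore define $V$, and read off its complement, as
\begin{align*}
 V&=\{x\;|\;\In_{k+1}x=(\Out_kx)^\top,\ 0\le k\le K\},\\
 V^\perp&=\{u\;|\;\In_{k+1}u=-(\Out_ku)^\top,\ 0\le k\le K\}.
\end{align*}

\emph{The instances.} Let $s^0=s^1=(1,\dots,1)$, and draw $s^2,\dots,s^{K+1}$ independently and uniformly from $\{-1,1\}^n$. Let $\Pi_k$ be the projection onto $\CC s^k$. Block $(k,j,\pm)$ is the map of Proposition~\ref{pr:hide} for the projection $\Pi_k$ and the scalar
\[
 \zeta^{\pm s_j^{k-1}s_j^{k+1}}\in\{\zeta,1/\zeta\}.
\]
The first block is $x_0\mapsto x_0-f$, where $f=\sqrt2\,s^1(s^0)^\top$, and the last block is the identity. We give these two blocks constants with ratio $\kappa$ and with $\gamma_i^*\in[1/2,2]$. In the last two rows, the common constants of the other blocks have this property, and we use them.

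\emph{The solution.} Define $a,b\in\HH$ by
\begin{align*}
 a_0&=f, & a_k^\pm&=\pm c^k\,s^{k+1}(s^k)^\top, & a_{K+1}&=0,\\
 b_0&=0, & b_k^\pm&=c^{k-1}s^{k-1}(s^k)^\top, & b_{K+1}&=\sqrt2\,c^Ks^K(s^{K+1})^\top .
\end{align*}
We claim that $x^*=(b+a)/2$ and $u^*=(b-a)/2$. For $0\le k\le K$,
\[
 \In_{k+1}b=\sqrt2\,c^ks^k(s^{k+1})^\top=(\Out_ka)^\top,\qquad\In_{k+1}a=0=(\Out_kb)^\top .
\]
Thus $b+a\in V$ and $b-a\in V^\perp$. In block $(k,j,\pm)$, the component of $b$ lies in $\CC s^k$, and the component of $a$ is $\pm s_j^{k-1}s_j^{k+1}c$ times that of $b$. By \eqref{eq:hide}, this is the equation of the block. The equations of the two end blocks are immediate, and the claim follows.

Let $D_k$ be the contribution of layer $k$ to $d_0^2$. Each layer has exactly $n$ blocks of each of the two types, so $D_k=|c|^{2(k-1)}D_1$. In every block,
\[
 (\gamma_i^*)^{-1}\norm{x_i^*}^2+\gamma_i^*\norm{u_i^*}^2\ge2\inner{x_i^*}{u_i^*}=\tfrac12\left(\norm{b_i}^2-\norm{a_i}^2\right).
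\]
Summing over layer 1 gives $Z:=D_1/(1-|c|^2)\ge n^2$. The end blocks contribute at most $\frac54n^2(1+|c|^{2K})$ to $d_0^2$. Since $|c|^{2(K-R-1)}\le1/2$, we obtain
\begin{align}
\label{eq:tail}
 d_0^2\le\tfrac52Z,\qquad\sum_{k=R+2}^KD_k\ge\tfrac12|c|^{2(R+1)}Z .
\end{align}

\emph{The information.} Fix the random seed of the method. Consider a fictitious run in which, during round $r$, the blocks of layers $r+1,\dots,K$ answer as the operator $\ell I$, and all other blocks answer correctly. Layer $k$ depends only on $s^{k-1},s^k,s^{k+1}$. By induction, the queries of round $r$ in this run depend only on $s^0,\dots,s^r$, and the output depends only on $s^0,\dots,s^{R+1}$.

Let $k\ge2$, and let $z\in\CC^n$ be independent of $s^k$. Hoeffding's inequality, applied to the real and imaginary parts of $z$, gives
\[
 \Pr\left(\norm{\Pi_kz}>\beta\norm z\right)\le4e^{-n\beta^2/2}.
\]
Apply this to each point $z$ submitted in a round $r$ to a block of a layer $k>r$. Apply it also to each block component of $\hat x$ and $\hat y$ in a layer $k\ge R+2$. There are at most $2nK(RQ+2)$ such vectors. By \eqref{eq:n}, with probability at least $1/2$ all of them satisfy $\norm{\Pi_kz}\le\beta\norm z$.

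On this event, every fictitious answer $\tilde x=z/(1+\gamma\ell)$, $u=\ell\tilde x$ is correct by \eqref{eq:hide}. Hence the true run coincides with the fictitious one. For a block $i$ in a layer $k\ge R+2$, the vectors $x_i^*$ and $u_i^*$ lie in $\CC s^k$, and so
\[
 \norm{\hat x_i-x_i^*}^2\ge(1-\beta^2)\norm{x_i^*}^2,\qquad\norm{\hat y_i-u_i^*}^2\ge(1-\beta^2)\norm{u_i^*}^2 .
\]
As $\beta\le1/2$, inequality \eqref{eq:tail} gives $d(\hat x,\hat y)^2\ge\frac3{20}|c|^{2(R+1)}d_0^2$, and $\frac3{20}>\frac19$. Averaging over the seed, we find one choice of signs for which this holds with probability at least $1/2$.

If $\chi=\kappa/2$, then $\epsilon=1/18$, so $1/\beta$ is a fixed power of $\kappa$. Moreover, $K\le R+2+\kappa^{3/2}$, and \eqref{eq:n} holds for some $n=O(\beta^{-2}\log(KRQ/\beta))$. This proves the bound on the dimension.
\end{proof}

We can now state the first main result.

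\begin{theorem}
\label{th:rounds}
Assume \emph{A1)--A3)}. Let $\kappa>1$, let $R\ge1$ and $Q\ge2$ be integers, and put
\[
 \bar q=\sqrt{\frac{\sqrt\kappa(\kappa+1)-2}{\sqrt\kappa(\kappa+1)+2}}\quad\mbox{in the monotone case},\qquad
 \bar q=\frac{\kappa-1}{\kappa+1}\quad\mbox{in the gradient case}.
\]
Consider methods that use $R$ rounds, each with at most $Q$ evaluations per block.
\begin{itemize}
\item[\emph{(a)}] Probing each block, and then running \emph{Algorithm~\ref{alg:spdg}} with $\gamma=\gamma^0$ and $\omega=1$, gives an error of at most $\sqrt\kappa\,\bar q^{\,R-1}d_0$ on every instance.
\item[\emph{(b)}] There are $m$, a finite-dimensional $\HH$ and a subspace $V$ for which every method, randomized or not, has an error of at least $\frac14\bar q^{\,R+1}d_0>0$ with probability at least $1/2$, on some instance with all $\kappa_i=\kappa$.
\item[\emph{(c)}] With $q(\sigma(\kappa))$ in place of $\bar q$, statement \emph{(b)} holds for $m=1$, even if $\eta_1$ and $L_1$ are known.
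\end{itemize}
\end{theorem}
\begin{proof}
Note that $\bar q=q(\bar\sigma(\kappa))$. Probing takes one round. By \eqref{eq:bracket}, each of the norms $\norm\cdot_{\gamma^0}$ and $\norm\cdot_{\gamma^*}$ is at most $\kappa^{1/4}$ times the other. So (a) follows from Propositions~\ref{pr:basic} and~\ref{pr:pr}. For (b), apply Proposition~\ref{pr:net} with $\chi$ sufficiently close to $\kappa$. For (c), use its last statement in the same way, and regard the product of all blocks as a single block. An evaluation of this product is one evaluation of each factor, and the distance $d$ is unchanged.
\end{proof}

\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] The optimal factor per round is thus exactly $\bar q$. For large $\kappa$, reducing the error by the factor $1/e$ takes about $\kappa^{3/2}/2$ rounds in the monotone case and $\kappa/2$ rounds in the gradient case. With the tuned scaling, it takes about $\kappa$ and $\sqrt\kappa/2$ rounds.
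\item[(ii)] With $\chi=\kappa/2$, Proposition~\ref{pr:net} gives the same orders on instances of polynomial size. Hence the tuned orders cannot be reached even up to factors that are polylogarithmic in $m$, $\kappa$ and the dimension. The degree of the polynomial is large, and we have not tried to reduce it.
\item[(iii)] Statement (b) also covers a positive semidefinite scaling matrix $\Gamma$ within each block. In the proof, apply the probability estimate to $(I+\ell\Gamma)^{-1}z$ instead of $z$.
\end{itemize}

\section{On a self-scaling SPDG algorithm with evaluations on demand}
\label{sec:lazy}

In the instances above, a method gains nothing by evaluating a layer before the signal reaches it. This suggests evaluating blocks only when needed. We show that doing so removes the loss in the number of evaluations on every instance.

The obstacle is that a change of scaling may multiply the residual of a block, and the amplified residual may then move to another block and be multiplied again. Restarting after each change would cost a factor of order $m$. Instead, each block will set aside part of the decrease that it produces, as a reserve that pays for its own changes of scaling. A block whose residual exceeds its reserve is evaluated more often, and this makes the reserve grow.

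Besides the pair $(x,y)\in V\times V^\perp$, the method stores for each block a point $(\tilde x_i,u_i)$ of the graph of $T_i$, a bracket $[\gamma_i^-,\gamma_i^+]$ for $\gamma_i^*$, a bound $A_i>0$ and a reserve $\delta_i>0$. The following symbols always refer to the \emph{current} values of these variables:
\begin{gather}
\label{eq:def1}
 \gamma_i=\sqrt{\gamma_i^-\gamma_i^+},\qquad\lambda_i=\sqrt{\gamma_i^+/\gamma_i^-},\qquad\theta_i=\frac{\sigma_i\lambda_i}{16},\qquad p_i=\tilde x_i-x_i,\qquad r_i=u_i-y_i,\\
\label{eq:def2}
 a_i=\frac{p_i-\gamma_ir_i}{\sqrt{\gamma_i^-}},\qquad b_i=\frac{p_i+\gamma_ir_i}{\sqrt{\gamma_i^-}},\qquad N_i=(1+\theta_i)A_i+\norm{b_i}.
\end{gather}
We also fix
\[
 \nu=\frac{\sigma(\kappa)}{16\sqrt\kappa},\qquad\alpha=\frac\nu{32},\qquad h_i=\frac\nu{\sigma_i}.
\]

\mgap
\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}
\label{alg:lazy}
{\bf Self-scaling SPDG algorithm with evaluations on demand}
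\end{algorithm}
\begin{itemize}
\item[(0)] Set $(x,y)=(x^0,y^0)$. Probe each block and set $\gamma_i^\pm=\kappa_i^{\pm1/2}\gamma_i^0$. Evaluate each block at $(\gamma_i,x_i+\gamma_iy_i)$, obtaining $(\tilde x_i,u_i)$. Put $M=(\sum_i\norm{a_i}^2)^{1/2}$. If $M=0$, stop: $(x,y)$ is the solution. Otherwise, set $A_i=\delta_i=M$ for all $i$.
\item[(1)] For each $i$, set
\[
 \omega_i=\frac{h_i}{A_i}\left[N_i+2(\lambda_i-1)(N_i-\delta_i)_+\right],\quad\mbox{and then}\quad
 \delta_i\leftarrow\frac{\sqrt{\delta_i^2+\sigma_i\omega_iN_i^2/512}}{1+\alpha}.
\]
\item[(2)] Solve \eqref{eq:proj}, add $(\Delta x,\Delta y)$ to $(x,y)$, and set $A_i\leftarrow(1-\omega_i)A_i$ for all $i$.
\item[(3)] For each $i$ with $\norm{b_i}\ge2A_i$, record $\bar N_i=N_i$ and \emph{refresh} the block:
\begin{itemize}
\item[(a)] Evaluate it at $(\gamma_i,x_i+\gamma_iy_i)$, obtaining $(\tilde x',u')$. Put $D=\inner{\tilde x'-\tilde x_i}{u'-u_i}$.
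\item[(b)] If $\sigma_i\norm{\tilde x'-\tilde x_i}^2>4\gamma_i^-D$, double $\gamma_i^-$ and return to (a).
\item[(c)] If $\sigma_i\gamma_i^+\norm{u'-u_i}^2>4D$, halve $\gamma_i^+$ and return to (a).
\item[(d)] Set $(\tilde x_i,u_i)\leftarrow(\tilde x',u')$ and $A_i\leftarrow\bar N_i/(1+\theta_i)$.
\end{itemize}
\item[(4)] Return to step 1.
\end{itemize}
\end{minipage}}
\mgap

\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] Step 2 is the projection step of the SPDG algorithm, applied to the stored graph points, with one relaxation parameter per block. It shrinks $a_i$ and changes $b_i$. A refresh resets $b_i$ to zero. After step 0, every decision about a block uses only the variables of that block.
\item[(ii)] We call a return to (a) a \emph{rejection}. The scaling, and hence the metric of the projection, changes only at rejections.
\end{itemize}

From now on, we assume $M>0$.

\begin{proposition}
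\label{pr:inv}
Throughout \emph{Algorithm~\ref{alg:lazy}}, we have $\gamma_i^-\le\gamma_i^*\le\gamma_i^+$, and block $i$ has at most $\log_2\kappa_i$ rejections in total. At step 1 of every iteration,
\begin{align}
\label{eq:inv}
 \norm{a_i}\le A_i,\qquad\norm{b_i}<2A_i,\qquad N_i\le4A_i,\qquad0<\omega_i\le1/2 .
\end{align}
A refresh leaves $N_i$ and $\delta_i$ unchanged, does not increase $\lambda_i$, and at least doubles $A_i$.
\end{proposition}
\begin{proof}
We drop the block index, except on $\kappa_i$ and $\sigma_i$. The initial bracket contains $\gamma^*$ by \eqref{eq:bracket}. By Proposition~\ref{pr:basic},
\[
 \sigma_i\norm{\tilde x'-\tilde x}^2\le2\gamma^*D,\qquad\sigma_i\gamma^*\norm{u'-u}^2\le2D .
\]
So the test in (b) implies $\gamma^*>2\gamma^-$, and the test in (c) implies $\gamma^*<\gamma^+/2$. The bracket therefore keeps containing $\gamma^*$. The ratio $\gamma^+/\gamma^-$ starts at $\kappa_i$, is halved at each rejection, and stays at least $1$. This bounds the number of rejections. With \eqref{eq:sig}, it also gives
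\begin{align}
\label{eq:par}
 1\le\lambda\le\sqrt{\kappa_i},\qquad h\lambda\le1/16,\qquad\alpha\le h\theta/2\le\theta\le1/8 .
\end{align}

The first two inequalities in \eqref{eq:inv} hold after step 0, where $b=0$. They imply the other two, since $\omega\le2h\lambda N/A\le8h\lambda$. Step 2 multiplies both $a$ and $A$ by $1-\omega$. So a block that is not refreshed satisfies \eqref{eq:inv} at the next iteration.

Consider a refresh. Let $a,b,A$ be the values at its start. Let $\hat a,\hat b$ be the vectors \eqref{eq:def2} formed from the old graph point and the final bracket, and let $\lambda,\theta$ refer to the final bracket. The function
\[
 (s,t)\mapsto\norm{sp-tr}+\norm{sp+tr}
\]
is convex and even in each variable, and hence nondecreasing in $s\ge0$ and in $t\ge0$. At $(s,t)=(1/\sqrt{\gamma^-},\sqrt{\gamma^+})$ it equals $\norm a+\norm b$, and rejections only decrease $s$ and $t$. Therefore
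\begin{align}
\label{eq:mass}
 \norm{\hat a}+\norm{\hat b}\le\norm a+\norm b\le\bar N .
\end{align}
Moreover, $\norm b-\norm a$ and $\norm{\hat b}-\norm{\hat a}$ both have the sign of $\inner pr$.

For the accepted evaluation, put $X=(\tilde x'-\tilde x)/\sqrt{\gamma^-}$ and $U=\sqrt{\gamma^+}(u'-u)$. The new vectors are $b'=\hat b+X+U=0$ and $a'=\hat a+X-U$. Both tests have failed, so $\norm X^2$ and $\norm U^2$ are at most $4D/\sigma_i$. Thus $\norm{\hat b}^2\le16D/\sigma_i$. Since $\inner XU=\lambda D$, we get
\[
 \norm{X-U}^2=\norm{\hat b}^2-4\lambda D\le(1-4\theta)\norm{\hat b}^2,\qquad\mbox{so}\qquad\norm{a'}\le\norm{\hat a}+(1-2\theta)\norm{\hat b}.
\]
If $\inner pr\ge0$, then $\norm{\hat b}\ge\norm{\hat a}$, and \eqref{eq:mass} gives $\norm{a'}\le(1-\theta)\bar N$. The alternative $\inner pr<0$ cannot occur, because $\norm b\ge2A>\norm a$. Hence $\norm{a'}\le\bar N/(1+\theta)$, which is the new value of $A$. This proves \eqref{eq:inv} at the next iteration. The new value of $N$ is $\bar N$. Finally, $\bar N\ge3A$, so the new value of $A$ is at least $8A/3$.
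\end{proof}

For $N\ge0$, $\delta>0$ and $\lambda\ge1$, define
\begin{align}
\label{eq:phi}
 \Phi(N,\delta,\lambda)=\delta^2+\frac{N^2}{2\lambda}+\left(1-\frac1\lambda\right)\left(\delta^2+(N-\delta)_+^2\right).
\end{align}
Since $\delta^2+(N-\delta)_+^2\ge N^2/2$, this function is nondecreasing in $\lambda$, and
\begin{align}
\label{eq:phib}
 \delta^2+N^2/2\le\Phi(N,\delta,\lambda)\le2\delta^2+N^2 .
\end{align}
The monotonicity in $\lambda$ is what makes the changes of scaling harmless. Let $E_k$ denote the value of $\sum_i\sigma_i^{-1}\Phi(N_i,\delta_i,\lambda_i)$ after $k$ iterations.

\begin{proposition}
\label{pr:pot}
For all $k\ge0$, we have $E_{k+1}\le(1+\alpha)^{-2}E_k$. Consequently, after $k$ iterations,
\begin{align}
\label{eq:E}
 \sum_i\left(\delta_i^2+N_i^2/2\right)\le4m\kappa M^2(1+\alpha)^{-2k}.
\end{align}
\end{proposition}
\begin{proof}
By Proposition~\ref{pr:inv} and the monotonicity in $\lambda$, step 3 does not increase any term of $E_k$. It remains to study steps 1 and 2, during which the brackets are fixed.

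Let $v_i=\omega_iA_i$, with $A_i$ taken before step 2. Let $\Delta a_i,\Delta b_i$ be the changes of $a_i,b_i$ in step 2, and let $w_i=\norm{\Delta b_i}$. Then $\norm{\Delta a_i}=\omega_i\norm{a_i}\le v_i$. By \eqref{eq:def2},
\[
 \norm{\Delta b_i}^2-\norm{\Delta a_i}^2=4\lambda_i\inner{\Delta x_i}{\Delta y_i}.
\]
Since $\Delta x\perp\Delta y$, it follows that
\begin{align}
\label{eq:flux}
 \sum_i\frac{w_i^2-v_i^2}{\lambda_i}\le0 .
\end{align}

Fix a block. We drop its index, except on $\sigma_i$, and we drop the argument $\lambda$ of $\Phi$. Let $N,\delta$ be the values before step 1, and let $N',\delta'$ be the values after step 2. The choice of $\omega$ means that
\[
 v=h\lambda\,\partial_N\Phi(N,\delta)\ge hN .
\]
In particular, \eqref{eq:par} gives $\alpha N\le\theta v/2$. Since $N'\le N-(1+\theta)v+w$, we have
\[
 (1+\alpha)N'\le N+\xi,\qquad\mbox{where}\quad\xi=e-\theta v/2,\quad e=(1+\alpha)(w-v).
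\]
The function $\Phi(\cdot,\delta)$ is nondecreasing, and its derivative is $2$-Lipschitz continuous. Using $h\lambda\le1/16$, we obtain
\[
 h\lambda\left[\Phi((1+\alpha)N',\delta)-\Phi(N,\delta)\right]\le v\xi+h\lambda\xi^2\le ve-\frac{\theta v^2}2+\frac{e^2}8+\frac{\theta^2v^2}{32}.
\]
Now subtract $\frac12(1+\alpha)^2(w^2-v^2)=(1+\alpha)ve+e^2/2$. On the right, there remains
\[
 -\alpha ve-\frac{3e^2}8-\frac{\theta v^2}2+\frac{\theta^2v^2}{32}\le\left(\alpha^2+\frac{\theta^2}{32}-\frac\theta2\right)v^2\le-\frac{\theta v^2}4,
\]
because $\alpha\le\theta\le1/8$. Furthermore, $v\ge hN$ and $v=\omega A\ge\omega N/4$, so
\[
 \frac{\theta v^2}{4h\lambda}=\frac{\sigma_iv^2}{64h}\ge\frac{\sigma_i\omega N^2}{256}.
\]
We have shown that
\begin{align}
\label{eq:one}
 \Phi((1+\alpha)N',\delta)\le\Phi(N,\delta)+\frac{(1+\alpha)^2(w^2-v^2)}{2h\lambda}-\frac{\sigma_i\omega N^2}{256}.
\end{align}

Replace $\delta$ on the left by the larger number $(1+\alpha)\delta'$. By \eqref{eq:phi} and step 1, this increases the left side by at most $2[(1+\alpha)^2\delta'^2-\delta^2]=\sigma_i\omega N^2/256$. Since $\Phi$ is homogeneous of degree two in $(N,\delta)$, we conclude that
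\[
 (1+\alpha)^2\,\Phi(N',\delta')\le\Phi(N,\delta)+\frac{(1+\alpha)^2(w^2-v^2)}{2h\lambda}.
\]
Divide by $\sigma_i$ and sum over the blocks. As $h_i\sigma_i=\nu$ for every $i$, inequality \eqref{eq:flux} gives the first claim. Initially, $\delta_i=M$ and $N_i\le9M/8$. Hence \eqref{eq:phib} and $1/\kappa\le\sigma_i\le1$ give $E_0\le4m\kappa M^2$, and then \eqref{eq:E}.
\end{proof}

The second main result follows.

\begin{theorem}
\label{th:main}
Assume \emph{A1)--A3)}, and let \emph{Algorithm~\ref{alg:lazy}} be run with the ratios $\kappa_i$. For all $k\ge0$,
\begin{align}
\label{eq:rate}
 d(x^k,y^k)\le16\sqrt m\,\kappa^2\,(1+\nu/32)^{-k}d_0,
\end{align}
and, up to the end of iteration $k$, the number of evaluations of block $i$ is at most
\begin{align}
\label{eq:count}
 \sigma_i^{-1}\left(8\nu k+C\log(2m\kappa)\right).
\end{align}
In particular, let $0<\rho\le d_0$ and $\Lambda=\log(2m\kappa d_0/\rho)$. The algorithm can be implemented so that it reaches $d(x^k,y^k)\le\rho$ with
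\begin{itemize}
\item[\emph{(a)}] $O(\kappa_i\Lambda)$ evaluations of each block $i$ and $O(\kappa^{3/2}\Lambda)$ rounds, in the monotone case;
\item[\emph{(b)}] $O(\sqrt{\kappa_i}\,\Lambda)$ evaluations of each block $i$ and $O(\kappa\Lambda)$ rounds, in the gradient case.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The error.} At step 0, we have $\gamma_i^-=\gamma_i^0/\sqrt{\kappa_i}$ and
\[
 p_i-\gamma_ir_i=\left[(\tilde x_i-x_i^*)-\gamma_i(u_i-u_i^*)\right]-\left[(x_i-x_i^*)-\gamma_i(y_i-u_i^*)\right].
\]
Using \eqref{eq:cay} with $s=0$, then \eqref{eq:iso} and \eqref{eq:bracket}, we find
\begin{align}
\label{eq:M}
 M\le2\kappa^{1/4}\norm{(x^0-x^*,y^0-u^*)}_{\gamma^0}\le2\sqrt\kappa\,d_0 .
\end{align}
After any iteration,
\begin{align}
\label{eq:res}
 \frac{\norm{p_i}^2}{\gamma_i^-}+\gamma_i^+\norm{r_i}^2=\frac{\norm{a_i}^2+\norm{b_i}^2}2\le\frac{N_i^2}2 .
\end{align}
The bracket contains $\gamma_i^*$. So \eqref{eq:E}, \eqref{eq:M} and \eqref{eq:res} show that, after $k$ iterations,
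\[
 S:=\norm{(p,r)}_{\gamma^*}\le4\sqrt m\,\kappa\,(1+\alpha)^{-k}d_0 .
\]
Let $G=\norm{(\tilde x-x^*,u-u^*)}_{\gamma^*}$. By orthogonality, Proposition~\ref{pr:basic} and the Cauchy--Schwarz inequality,
\[
 0=\inner{\tilde x-x^*-p}{u-u^*-r}\ge\frac{G^2}{2\kappa}-GS-\frac{S^2}2 .
\]
Hence $G\le3\kappa S$ and $d(x^k,y^k)\le G+S\le4\kappa S$. This is \eqref{eq:rate}.

\emph{The evaluations.} Fix a block $i$. Call an iteration \emph{slow} if $N_i\le\delta_i$ at its start, and \emph{fast} otherwise. In a slow iteration, $\omega_i=h_iN_i/A_i\le4h_i$.

Consider the value of $(1+\alpha)^{2j}\delta_i^2$ after $j$ iterations. It starts at $M^2$ and never decreases. A fast iteration multiplies it by at least $1+\sigma_i\omega_i/512\ge\exp(\sigma_i\omega_i/1024)$. By \eqref{eq:E}, it never exceeds $4m\kappa M^2$. Therefore the sum $\Omega_i$ of the values of $\omega_i$ over the first $k$ iterations satisfies
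\[
 \Omega_i\le\sigma_i^{-1}\left(4\nu k+1024\log(4m\kappa)\right).
\]
Let $n_i$ be the number of refreshes of the block in these iterations. Each refresh at least doubles $A_i$, and step 2 multiplies $A_i$ by $1-\omega_i\ge4^{-\omega_i}$. Using \eqref{eq:E} once more, we get
\[
 2^{\,n_i-2\Omega_i}M\le A_i\le N_i\le\sqrt{8m\kappa}\,M .
\]
Thus $n_i\le2\Omega_i+\frac12\log_2(8m\kappa)$. The block is evaluated three times in step 0, once per refresh and once per rejection. This proves \eqref{eq:count}.

\emph{The rounds.} By \eqref{eq:rate}, some $k=O(\Lambda/\nu)$ suffices, and then \eqref{eq:count} is $O(\Lambda/\sigma_i)$. We have $1/\nu=16\kappa^{3/2}$ in the monotone case and $1/\nu=8(\kappa+1)$ in the gradient case. Step 0 takes two rounds. It remains to implement an iteration with two rounds.

The first round contains the first evaluation of every refresh. If that of block $i$, made with the scaling $\gamma$, is rejected, then all later scalings in this refresh have the form $2^{j/2}\gamma$ with $j$ an integer and $|j|\le\log_2\kappa_i$. The second round evaluates the block for all of them. This happens at most $\log_2\kappa_i$ times in the whole run. By \eqref{eq:sig}, it adds $O(\log^2(2\kappa_i))=O(1/\sigma_i)$ evaluations.
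\end{proof}

\noindent
{\bf Remarks.}
\begin{itemize}
\item[(i)] For large condition numbers, both counts are optimal up to absolute constants and the additive term $\log(2m\kappa)$ in $\Lambda$. For the rounds, this is Theorem~\ref{th:rounds}(b). For block $i$, it follows from Theorem~\ref{th:rounds}(c), by decoupling the other blocks and starting them at their solutions.
\item[(ii)] Consider the polynomial-size instances of Proposition~\ref{pr:net}, in the monotone case. A method that evaluates all blocks in every round needs at least order $m\kappa^{3/2}$ evaluations to reduce the error tenfold. Algorithm~\ref{alg:lazy} needs $O(m\kappa\log\kappa)$. So skipping blocks is necessary for reaching the tuned count.
\item[(iii)] Iterations without a refresh need no round, so the algorithm also uses at most $O(\Lambda\sum_i\sigma_i^{-1})$ rounds. The loss in Theorem~\ref{th:rounds}(b) therefore requires a number of blocks that grows with $\kappa$.
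\end{itemize}

Finally, we remove the knowledge of the $\kappa_i$. We use a computable stopping criterion, which is a blockwise version of the one in~\cite{al}:
\begin{align}
\label{eq:stop}
 \sum_i\left(\ell_i\norm{\tilde x_i-x_i}^2+\ell_i^{-1}\norm{u_i-y_i}^2\right)\le\rho^2,\qquad u_i=T_i(\tilde x_i),\quad(x,y)\in V\times V^\perp .
\end{align}

\begin{corollary}
\label{co:free}
Assume \emph{A1)--A3)}, and let $\rho$ and $\Lambda$ be as in Theorem~\ref{th:main}. In each of the two cases, there is a deterministic algorithm that knows none of the $\eta_i$, $L_i$, $\kappa_i$ and reaches \eqref{eq:stop} with $O(\Lambda/\sigma(\kappa))$ evaluations of each block. This is $O(\kappa\Lambda)$ in the monotone case and $O(\sqrt\kappa\,\Lambda)$ in the gradient case.
\end{corollary}
\begin{proof}
Probe once. For $\hat\kappa=1,2,4,\dots$, run Algorithm~\ref{alg:lazy} from $(x^0,y^0)$, with these slopes and with every $\kappa_i$ replaced by $\hat\kappa$. Stop when \eqref{eq:stop} holds, and pass to the next guess as soon as $\gamma_i^->\gamma_i^+$ for some $i$. If $\hat\kappa\ge\kappa$, then $L_i/\hat\kappa$ and $L_i$ are valid constants, so no bracket becomes empty. Hence only guesses $\hat\kappa<2\kappa$ occur.

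In the proofs of \eqref{eq:E}, \eqref{eq:count} and \eqref{eq:res}, the correctness of the $\kappa_i$ was used only to ensure $\gamma_i^-\le\gamma_i^+$. These estimates therefore hold in every run, with $\hat\kappa$ in place of $\kappa$, up to its last completed iteration. An interrupted iteration adds at most $1+\log_2\hat\kappa$ evaluations per block.

The brackets lie in $[1/(\hat\kappa\ell_i),\hat\kappa/\ell_i]$. By \eqref{eq:res} and \eqref{eq:E}, the sum in \eqref{eq:stop} is therefore at most $4m\hat\kappa^2M^2(1+\alpha)^{-2k}$ after $k$ iterations. The first inequality in \eqref{eq:M}, with $\hat\kappa$ in place of $\kappa$, needs only monotonicity. Since $\gamma_i^0$ and $\gamma_i^*$ differ by a factor of at most $\kappa\sqrt{\hat\kappa}$, it gives $M\le3\kappa d_0$. So each run ends within $O(\Lambda/\nu)$ iterations, where $\nu$ is that of the run. By \eqref{eq:count}, it evaluates each block $O(\Lambda/\sigma(\hat\kappa))$ times. Summing this geometric progression over the guesses proves the claim.
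\end{proof}

\section{Concluding remarks}
\label{sec:cr}

For strongly monotone and Lipschitz continuous blocks with known condition numbers, we have determined the worst-case cost of not knowing the scaling factors of the SPDG algorithm. Measured in rounds, the cost is a factor of order $\sqrt\kappa$, and no adaptive rule improves on the rate given by a single probe. Measured in evaluations, it is only a constant factor and an additive logarithmic overhead, for all blocks at once, provided that blocks are evaluated on demand.

These are oracle complexity results. Algorithm~\ref{alg:lazy} computes one weighted projection per iteration, with a metric that changes at most $\sum_i\log_2\kappa_i$ times. We have not counted that work or optimized the numerical constants. The lower bound uses nonlinear blocks and a specially designed subspace, so it leaves room for faster adaptive rules on quadratic programs or on particular couplings. The optimal number of rounds as a joint function of $m$ and $\kappa$ remains open.

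\end{document}
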